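\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}

\title{Optimal Gibbs Mixing for Gaussian-Design Regression under Product Priors of Arbitrary Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
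\maketitle

\begin{abstract}
Markov chain Monte Carlo for generalized linear models is known to be as cheap as first-order optimization when the posterior is strongly log-concave near its mode. We show that no such curvature is needed if the covariates are independent standard Gaussians and the $d$ coefficients are drawn from a product prior. In linear regression with $n\geq Cd\ln d$ observations, the random-scan Gibbs sampler, started from a perturbed maximum likelihood estimator, mixes in $O(d\ln d)$ iterations for \emph{every} product prior, with constants that do not depend on the prior. The prior may be discrete, singular, multimodal or heavy-tailed. This sample size is sharp up to a constant: for each $n\geq d$ there is a product prior under which the stationary chain needs at least order $d^{1+cd/n}\ln d$ iterations to forget its state to accuracy $1/d$. For logistic regression we prove $O(d\ln d)$ mixing when $n\geq Cd\ln^2d$, for product priors whose coordinates are sub-Gaussian on the scale $d^{-1/2}$ and whose signal strength is bounded below. The linear result extends to a fixed true parameter under a local prior mass condition.
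\end{abstract}

\section{Introduction}

Consider the posterior of a generalized linear model (GLM) with $n$ observations and $d$ coefficients. The Laplace approximation and Gaussian variational inference replace it by a normal law, which reduces the computation to optimization. The standard error bounds for these methods are small when $n\gg d^2$~\cite{Kat,KR}. Markov chain Monte Carlo (MCMC) makes no such replacement, and Chak and Zanella~\cite{CZ} showed that it need not cost more. For linear and logistic regression with Gaussian covariates and
\begin{equation}\label{nd}
n\geq Cd\ln d,
\end{equation}
they proved that the random-scan Gibbs sampler mixes in $\tilde O(d)$ iterations. If a conditional draw costs $\tilde O(n)$ operations, the total is $\tilde O(nd)$, as for gradient descent.

That result rests on curvature. The prior must have a $C^2$ log-density with Hessian of order at most $d$. The likelihood, whose curvature is of order $n$, then makes the posterior strongly log-concave on a ball that carries nearly all of its mass, and the entropy contraction of~\cite{ALZ} can be used. This excludes priors that have structure on the scale $n^{-1/2}$ of the statistical error, such as spike-and-slab mixtures, the horseshoe, hard constraints and finite alphabets. These are also the priors for which a Gaussian approximation is least plausible and MCMC is most needed. We ask whether the low cost of MCMC is due to log-concavity, or whether enough data make it cheap whatever the shape of the prior.

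\subsection{Summary of contributions}

We answer this question for product priors and covariates $X_i\sim N(0,I_d)$. The algorithm is the ordinary Gibbs sampler on the true posterior, without annealing or truncation. It is started from a Gaussian perturbation of the maximum likelihood estimator, or from the true parameter $\theta^*$. Unless stated otherwise, $\theta^*$ is drawn from the prior, so the second start gives the stationary chain.

For linear regression, \eqref{nd} implies mixing in $O(d\ln d)$ iterations for every product prior (Theorem~\ref{tlin}). Nothing is assumed about the factors of the prior, and they may depend on $n$ and $d$. Theorem~\ref{tfix} gives a version for fixed $\theta^*$, in terms of the prior mass near $\theta^*$.

The logarithm in~\eqref{nd} is necessary for this conclusion. For each $n\geq d$ we construct a product prior under which the stationary chain is slower by a factor $d^{cd/n}$ (Theorem~\ref{tlow}). So $n\asymp d\ln d$ is the sample size at which optimal mixing becomes uniform over product priors, and for $n\asymp d$ the slowdown is polynomial. The same theorem shows that a fixed correlation between covariates can cause a polynomial slowdown at every sample size.

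For logistic regression we obtain $O(d\ln d)$ iterations when $n\geq Cd\ln^2d$ (Theorem~\ref{tlog}). Here the prior must have sub-Gaussian coordinates on the scale $d^{-1/2}$ and a signal strength bounded below. Its shape is again arbitrary, and the signal may have any constant strength.

The proof has three parts. The first is a contraction inequality for gradients under the Gibbs kernel. It needs a weighted operator norm bound on the off-diagonal Hessian of the likelihood, and only at the points that the chain visits. The weights allow a few coordinates to have a conditional variance $\ln d$ times larger than usual. The second part concerns logistic regression, where the off-diagonal Hessian has a rank-one part of order one. We control it by observing that, in a suitable average, posterior variances are at most the inverse Fisher information. The third part is a leave-one-covariate-out argument, which keeps the chain in the region where the contraction holds.

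\subsection{Further connections to literature}

The results of~\cite{CZ} allow a fixed $\theta^*$, correlated covariates, dependent priors and Poisson regression, so ours do not contain them. Other guarantees based on local log-concavity are in~\cite{Alt,NW}.

Without log-concavity, work on regression posteriors has focused on polynomial time in the linear model. Montanari and Wu~\cite{MW} give a two-stage sampler for a fixed spike-and-slab prior at bounded signal-to-noise ratio, when $n/d$ exceeds a constant that depends on the prior; see also~\cite{MW2} for a diffusion-based method. A high-temperature log-Sobolev inequality for such posteriors is used in~\cite{FGSW}. Sparse priors with $n<d$, which we do not treat, are studied in~\cite{KSTZ,YWJ}. Posterior marginals of GLMs with $n\asymp d$ are described in~\cite{SS}. We know of no earlier $O(d\ln d)$ bound that is uniform over product priors, and of none for logistic regression with general non-log-concave priors at nearly linear sample size.

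In local coordinates our posteriors are dense spin systems. The absolute row sums of the interaction matrix are of order $d/\sqrt n$, so Dobrushin's condition asks for $n\gtrsim d^2$. Spectral conditions~\cite{AJKPV,BB,EKZ} exploit cancellations instead; recent developments for Ising models include~\cite{BER,PS,Wang}. These results concern bounded spins. Here single-site variances have no bound that is uniform in the prior. Even after truncation, multiplying the largest variance by the norm of the interaction would require $n\gtrsim d\ln^2d$ in the linear model, and would not control the rank-one term in the logistic model.

Several of our tools are adapted from elsewhere. Commuting a gradient with a Markov kernel, and absorbing second differences into a variance term, is the method of Bakry and \'Emery~\cite{BE}. Comparing a Gibbs trajectory with a leave-one-out trajectory in R\'enyi divergence is an idea of~\cite[Section~7]{CZ}, where an observation is left out. Leaving out a covariate is standard for estimators~\cite{EK,SC}. That $\theta^*$ is itself a posterior draw is known in statistical physics as the Nishimori identity.

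\subsection{Organization of the paper}

Section~\ref{over} states the results. Section~\ref{grad} proves the contraction inequality for a general target. Section~\ref{glm} collects estimates for the two regression models, and Section~\ref{dyn} controls the trajectory. Section~\ref{low} proves the lower bound. The remaining statements of Section~\ref{over} are deduced in Appendix~\ref{app}.

\paragraph{Notation} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\circ$ for the entrywise product. The vector $x^{j\to s}$ is $x$ with coordinate $j$ replaced by $s$, and $x_{-j}$ is $x$ with that coordinate removed. We set $x^{(m)}=(x_1,\dots,x_m,0,\dots,0)$ and $L=\ln d$, with $d\geq2$. The standard basis is $(e_j)$, and $G$ is a standard normal variable.

\section{Overview for GLMs}\label{over}

Given $\theta^*\in\R^d$, let $(Y_i,X_i)_{i\leq n}$ be i.i.d. The response $Y_i$ has conditional density $e^{y\eta_i-A(\eta_i)}$ with respect to a base measure, where $\eta_i=X_i\cdot\theta^*$. Linear regression is the case $A(\eta)=\eta^2/2$, that is, $Y_i\sim N(\eta_i,1)$. Any other known noise level reduces to this one by rescaling. Logistic regression is the case $A(\eta)=\ln(1+e^\eta)$ with $Y_i\in\{0,1\}$. Let $X$ be the matrix with rows $X_i$.

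\begin{assumption}[Isotropic design and product prior]\label{A1}
We have $X_i\sim N(0,I_d)$, and the prior is $\pi=\pi_1\otimes\dots\otimes\pi_d$ for Borel probability measures $\pi_j$ on $\R$.
\end{assumption}

The posterior is $\Pi(d\theta)\propto\mathcal L(\theta)\pi(d\theta)$, where $\mathcal L(\theta)=\prod_ie^{Y_iX_i\cdot\theta-A(X_i\cdot\theta)}$. The Gibbs kernel $P$ picks $j$ uniformly and redraws $\theta_j$ from the law proportional to $\mathcal L(\theta^{j\to s})\pi_j(ds)$. It is defined at every $\theta\in\R^d$, whether or not $\theta$ lies in the support of $\pi$. The \emph{feasible start} is
\begin{equation}\label{start}
\theta_0=\hat\theta+n^{-1/2}\zeta,
\end{equation}
where $\hat\theta$ maximizes $\mathcal L$ (and is $0$ if there is no unique maximizer) and $\zeta\sim N(0,I_d)$ is independent of everything else. Finding it is a convex problem that does not involve the prior. For a possibly random start $\theta$, define
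\[
\err_N(\theta)=\E\,\TV\big(P^N(\theta,\cdot),\Pi\big).
\]
The expectation is over the data, the start, and $\theta^*$ if it is random. This quantity is non-increasing in $N$. If $\theta^*\sim\pi$, then $\theta^*$ has law $\Pi$ given the data, so $\err_N(\theta^*)$ is the absolute regularity coefficient at lag $N$ of the stationary chain, averaged over the data.

\subsection{Linear regression}

\begin{theorem}\label{tlin}
For every $p>0$ there is $C=C(p)$ with the following property. Consider linear regression under Assumption~\ref{A1} with $\theta^*\sim\pi$. If $n\geq Cd\ln d$ and $N\geq Cd\ln d$, then
\begin{equation}\label{main}
\err_N(\theta_0)+\err_N(\theta^*)\leq Cd^{-p}.
\end{equation}
\end{theorem}

For a fixed $\theta^*$ we measure how well the prior covers it. Given a scale $\sigma>0$, let $\tilde\pi_j$ be the image of $\pi_j$ under $t\mapsto\sigma(t-\theta_j^*)$, and put
\begin{equation}\label{Mdef}
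M_j=\ln\frac{\int e^{1-|s|}\tilde\pi_j(ds)}{\tilde\pi_j([-1,1])}\in[0,\infty].
\end{equation}

\begin{theorem}\label{tfix}
For every $p,K>0$ there is $C=C(p,K)$ with the following property. Consider linear regression under Assumption~\ref{A1} with $\theta^*$ fixed, and take $\sigma=\sqrt n$ in~\eqref{Mdef}. If
\[
\max_jM_j\leq K\ln d,\qquad n\geq C\ln d\,\sum_{j=1}^d(1+M_j),\qquad N\geq Cd\ln d,
\]
then~\eqref{main} holds.
\end{theorem}

\begin{remark}
\begin{enumerate}[label=(\roman*)]
\item If each $\pi_j$ gives mass at least $d^{-K}$ to $[\theta_j^*-n^{-1/2},\theta_j^*+n^{-1/2}]$, then $M_j\leq1+K\ln d$. So $n\geq Cd\ln^2d$ suffices in Theorem~\ref{tfix}, with no other condition on the factors.
\item For atomless priors, order $d\ln d$ iterations are necessary from any point, because every coordinate must be updated.
\item If $X\theta$ is stored, evaluating the likelihood along a coordinate line costs $O(n)$ operations. When a conditional draw costs $\tilde O(n)$, as assumed in~\cite{CZ}, the run costs $\tilde O(nd)$. For an arbitrary $\pi_j$, access to these one-dimensional draws is an assumption.
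\end{enumerate}
\end{remark}

\subsection{Logistic regression}

\begin{assumption}[Scale of the prior]\label{A2}
For some $K\geq1$, we have $\int e^{dt^2/K^2}\pi_j(\mathrm{d}t)\leq2$ for all $j$, and $\gamma^2:=\int|\theta|^2\pi(\mathrm{d}\theta)\geq K^{-2}$.
\end{assumption}

This makes the linear predictors of order one and spreads the signal over many coordinates. It imposes no smoothness or unimodality.

\begin{theorem}\label{tlog}
For every $p>0$ and $K\geq1$ there is $C=C(p,K)$ with the following property. Consider logistic regression under Assumptions~\ref{A1} and~\ref{A2} with $\theta^*\sim\pi$. If $n\geq Cd\ln^2d$ and $N\geq Cd\ln d$, then~\eqref{main} holds.
\end{theorem}

\subsection{Sharpness}

Let $m=\lfloor\sqrt d\rfloor$ and $\rho\in[0,1)$. Let $\Sigma_\rho$ agree with $I_d$, except that coordinates $j$ and $m+j$ have correlation $\rho$ for each $j\leq m$.

\begin{theorem}\label{tlow}
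There are absolute constants $c,C>0$ with the following property. Consider linear regression with $X_i\sim N(0,\Sigma_\rho)$ and $n\geq d\geq C$. There is a product prior $\pi$ such that, for $\theta^*\sim\pi$ and all $N$,
\[
\err_N(\theta^*)\geq\frac14\exp\Big(-\frac{CN}{d^{\,1+c(d/n+\rho^2)}}\Big).
\]
\end{theorem}

\begin{corollary}\label{cor}
For linear regression under Assumption~\ref{A1}, let $N_*(n,d)$ be the least $N$ such that $\err_N(\theta^*)\leq1/d$ for every product prior $\pi$, with $\theta^*\sim\pi$. There are absolute constants $c,C>0$ such that, for $n\geq d\geq C$,
\[
N_*(n,d)\geq c\,d^{\,1+cd/n}\ln d,\qquad\text{and}\qquad N_*(n,d)\leq Cd\ln d\ \text{ if }n\geq Cd\ln d.
\]
In particular, $N_*/(d\ln d)\to\infty$ whenever $d\leq n=o(d\ln d)$.
\end{corollary}

We do not know whether $N_*$ is polynomial in $d$ when $n/d$ is a large constant, nor whether the second logarithm in Theorem~\ref{tlog} is needed.

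\section{Gradient contraction along trajectories}\label{grad}

This section is deterministic. Let $w\geq1$, $I=[-w,w]$ and $H\in C^2(\R^d)$. Let $\tilde\pi_1,\dots,\tilde\pi_d$ be finite measures that give positive mass to $I$. For $x\in I^d$, let $\nu_k(dr|x)$ be the probability measure on $I$ proportional to $e^{-H(x^{k\to r})}\tilde\pi_k(dr)$. Set
\[
P_kf(x)=\int f(x^{k\to r})\,\nu_k(dr|x),\qquad P_I=\frac1d\sum_{k=1}^dP_k.
\]
The measures $\tilde\pi_k$ may be singular, but $P_I$ still preserves $C^1(I^d)$.

For a probability measure $\mu$ on $I$, define
\[
\tau_\mu(t)=\Cov_\mu(r,\mathbf 1_{r>t})=\iint_{r'\leq t<r}(r-r')\,\mu(dr)\mu(dr').
\]
We use the following forms of Hoeffding's covariance identity.

\begin{lemma}\label{hoef}
Let $\phi\in C^1(I)$ and let $\psi$ be $\ell$-Lipschitz. Then $\Cov_\mu(\phi,r)=\int\phi'\tau_\mu$ and $|\Cov_\mu(\phi,\psi)|\leq\ell\int|\phi'|\tau_\mu$. If $e^{-h}\leq d\mu'/d\mu\leq e^h$, then $e^{-2h}\tau_\mu\leq\tau_{\mu'}\leq e^{2h}\tau_\mu$ and
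\[
|\Cov_{\mu'}(\phi,\psi)-\Cov_\mu(\phi,\psi)|\leq(e^{2h}-1)\,\ell\int|\phi'|\tau_\mu.
\]
\end{lemma}
\begin{proof}
Insert $\phi(r)-\phi(r')=\int_{r'}^r\phi'$ into
\[
\Cov_\mu(\phi,\psi)=\iint_{r'<r}(\phi(r)-\phi(r'))(\psi(r)-\psi(r'))\,\mu(dr)\mu(dr')
\]
and apply Fubini's theorem.
\end{proof}

Fix bounded weights $g_j:I\to(0,\infty)$ with masses $b_j=\int_Ig_j$, and $\lambda_0\in(0,1)$ such that $g_j\geq\lambda_0b_j/w$ on $I$ for all $j$. For $f\in C^1(I^d)$, define
\[
\Gamma f(x)=\sum_{j=1}^d\int_I\big(\partial_jf(x^{j\to s})\big)^2g_j(s)\,ds.
\]
At a point $x\in I^d$, define three matrices with zero diagonal by
\[
J_{jk}=\partial_j\partial_kH(x),\quad
\Delta_{jk}=\sup_{s,r\in I}|\partial_j\partial_kH(x^{j\to s,k\to r})-J_{jk}|,\quad
\bar J_{jk}=|J_{jk}|+\Delta_{jk}.
\]
Write $\nu_k=\nu_k(\cdot|x)$ and $\alpha_k=\int_I\tau_{\nu_k}^2/g_k$. For a matrix $S$, let $\|S\|_x$ be the operator norm of $(b_j^{1/2}S_{jk}\alpha_k^{1/2})_{j,k}$. In the next condition $C_0$ is an absolute constant fixed by the proof of Theorem~\ref{contr}, and $c\in(0,1)$.

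\begin{condition}[Contraction at $x$ with margin $c$]\label{cond}
We have $w^2\max_{j,k}\bar J_{jk}\leq1$ and
\[
\|J\|_x+\|\Delta\|_x+C_0w^2\|\bar J\circ\bar J\|_x
+C_0\Big(\frac{w^2}{\lambda_0}\max_j\sum_k\bar J_{jk}^2\Var(\nu_k)\Big)^{1/2}\leq1-c.
\]
\end{condition}

The first term keeps the signs of the interactions, and its coefficient is exactly one. Both features will be needed.

\begin{theorem}\label{contr}
If Condition~\ref{cond} holds at $x$, then for all $f\in C^1(I^d)$,
\[
\Gamma(P_If)(x)\leq\Big(1+\frac c{4d}\Big)^{-1}P_I(\Gamma f)(x).
\]
\end{theorem}
\begin{proof}
In this proof $|\cdot|$ also denotes the norm of $L^2(g_j)$ and of $\bigoplus_jL^2(g_j)$. Let $U_j(y)\in L^2(g_j)$ be the function $s\mapsto\partial_jf(y^{j\to s})$. It does not depend on $y_j$. Write $U=(U_j(x))_j$, so that $\Gamma f(x)=|U|^2$. Let $\Var_k$ and $\Cov_k$ refer to $y=x^{k\to r}$ with $r\sim\nu_k$, and put
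\[
\bar U_j=\frac1{d-1}\sum_{k\neq j}P_kU_j(x),\qquad
V_j(s)=\sum_{k\neq j}\Var_k(U_j(s)),\qquad V=\sum_j\int_IV_jg_j.
\]

\emph{Step 1: differentiating the kernel.} For $k\neq j$, let $\ell_{jk}(s,\cdot)$ be the density of $\nu_k(\cdot|x^{j\to s})$ with respect to $\nu_k$. Then
\[
P_kf(x^{j\to s})=\int\Big(f(x^{k\to r})+\int_{x_j}^sU_j(x^{k\to r})(t)\,dt\Big)\ell_{jk}(s,r)\,\nu_k(dr).
\]
Differentiate in $s$, using $\int\ell_{jk}\,d\nu_k=1$. Since $P_jf$ does not depend on coordinate $j$, we obtain
\begin{equation}\label{comm}
\big(\partial_jP_If(x^{j\to\cdot})\big)_j=\Big(1-\frac1d\Big)\bar U+\frac1d\Psi,\qquad\Psi=S+S',
\end{equation}
where
\begin{align*}
S_j(s)&=\sum_{k\neq j}\int f(x^{k\to r})\,\partial_s\ell_{jk}(s,r)\,\nu_k(dr),\\
S_j'(s)&=\sum_{k\neq j}\Big[\Cov_k\big(U_j(s),\ell_{jk}(s,\cdot)\big)+\Cov_k\Big(\int_{x_j}^sU_j,\ \partial_s\ell_{jk}(s,\cdot)\Big)\Big].
\end{align*}
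The function $\ln\ell_{jk}(s,\cdot)$ is $2w\bar J_{jk}$-Lipschitz, so $|\ln\ell_{jk}|\leq4w^2\bar J_{jk}\leq4$. Moreover,
\[
\partial_s\ell_{jk}=-\ell_{jk}\Big(\psi-\int\psi\,\ell_{jk}\,d\nu_k\Big),\qquad\psi(r)=\partial_jH(x^{j\to s,k\to r}),
\]
and $|\psi'-J_{jk}|\leq\Delta_{jk}$.

\emph{Step 2: the term $S$.} The $k$th summand of $S_j(s)$ is minus the covariance of $f(x^{k\to r})$ and $\psi(r)$ under $\ell_{jk}(s,\cdot)\nu_k$. By Lemma~\ref{hoef},
\[
\Big|S_j(s)+\sum_kJ_{jk}\int U_k\tau_{\nu_k}\Big|\leq\sum_k\big(\Delta_{jk}+C_0w^2\bar J_{jk}^2\big)\int|U_k(t)|\tau_{\nu_k}(t)\,dt.
\]
The last integral is at most $\alpha_k^{1/2}|U_k|$, and the constant function $1$ has norm $b_j^{1/2}$ in $L^2(g_j)$. Hence
\[
|S|\leq\big(\|J\|_x+\|\Delta\|_x+C_0w^2\|\bar J\circ\bar J\|_x\big)|U|.
\]

\emph{Step 3: the term $S'$.} By Step 1, $\Var_k(\ell_{jk})\leq Cw^2\bar J_{jk}^2\Var(\nu_k)$ and $\Var_k(\partial_s\ell_{jk})\leq C\bar J_{jk}^2\Var(\nu_k)$ for an absolute $C$. The Cauchy--Schwarz inequality gives
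\[
S_j'(s)^2\leq C\Big(\sum_k\bar J_{jk}^2\Var(\nu_k)\Big)\Big(w^2V_j(s)+w\int_IV_j\Big).
\]
Integrate against $g_j$ and use $b_j\int_IV_j\leq(w/\lambda_0)\int_IV_jg_j$. This bounds $|S'|$ by $\sqrt V$ times the last term on the left of Condition~\ref{cond}. Together with Step 2,
\begin{equation}\label{psib}
|\Psi|\leq(1-c)(|U|^2+V)^{1/2}.
\end{equation}

\emph{Step 4: conclusion.} Splitting each second moment into a squared mean and a variance, and using convexity,
\[
P_I(\Gamma f)(x)=\frac1d\Big(|U|^2+V+\sum_j\sum_{k\neq j}|P_kU_j(x)|^2\Big)\geq\frac{|U|^2+V}d+\Big(1-\frac1d\Big)|\bar U|^2.
\]
On the other hand, \eqref{comm} gives
\[
\Gamma(P_If)(x)=\Big(1-\frac1d\Big)|\bar U|^2+\frac1d|\Psi|^2-\frac1d\Big(1-\frac1d\Big)|\bar U-\Psi|^2.
\]
By~\eqref{psib}, the difference is at least
\[
\frac1d\Big(c|\Psi|^2+\frac12|\bar U-\Psi|^2\Big)\geq\frac c{4d}\big(|\Psi|+|\bar U-\Psi|\big)^2\geq\frac c{4d}\Gamma(P_If)(x).\qedhere
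\]
\end{proof}

The inequality is pointwise, so it can be stopped when the chain leaves a good set. No warm start is involved.

\begin{prop}\label{tv}
Suppose Condition~\ref{cond} holds on a Borel set $\cG\subset I^d$, and $|\partial_j\partial_kH|\leq B$ on $I^d$. Let $T\geq0$ be the first time at which the $P_I$-chain is outside $\cG$. For all $x\in I^d$ and $N\geq1$,
\begin{multline*}
\TV\big(P_I^{2N}(x,\cdot),P_I^{2N}(0,\cdot)\big)\leq de^{-N/d}\\
+6w^2BN\Big(\frac{\sum_jb_j}{\lambda_0\min_jb_j}\Big)^{1/2}\sum_{m=1}^d\Big(e^{-cN/(8d)}+\PP_{x^{(m)}}(T<N)\Big)^{1/2}.
\end{multline*}
\end{prop}
\begin{proof}
Let $f:I^d\to[0,1]$ be measurable. Expand $P_I^Nf=d^{-N}\sum P_{k_1}\cdots P_{k_N}f$, and let $f_0$ collect the terms in which every index occurs. Then $0\leq P_I^Nf-f_0\leq de^{-N/d}$.

If every index occurs among $k_1,\dots,k_l$, then $P_{k_1}\cdots P_{k_l}f(x)$ depends on $x$ only through the $l$ transition densities. The logarithm of each has $x_j$-derivative at most $2wB$ in absolute value. So for $t\leq N$ the function $P_I^tf_0$ is $C^1$, and $\Gamma(P_I^tf_0)\leq\Gamma_*:=(4wBN)^2\sum_jb_j$.

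By Theorem~\ref{contr}, the process $(1+c/(4d))^{-t}\,\Gamma(P_I^{N-t}f_0)(x_t)$, stopped at $T\wedge N$, is a submartingale. For every $y\in I^d$ it follows that
\[
\Gamma(P_I^Nf_0)(y)\leq\Gamma_*\big(e^{-cN/(8d)}+\PP_y(T<N)\big).
\]
Finally, the lower bound on $g_m$ gives, for any $\phi\in C^1(I^d)$,
\[
|\phi(x^{(m)})-\phi(x^{(m-1)})|^2\leq\frac{2w^2}{\lambda_0b_m}\Gamma\phi(x^{(m)}).
\]
Take $\phi=P_I^Nf_0$, take square roots and sum over $m$.
\end{proof}

\section{Properties of GLMs}\label{glm}

In this section and the next we treat two settings together. Let $\delta\in(0,1)$ be a small constant.
\begin{itemize}
\item \emph{Linear setting.} The parameter $\theta^*$ is fixed and $\max_jM_j\leq KL$. We put $a=1$, $u=0$, $\kappa=0$, $D=\sum_j(1+M_j)$ and $\beta=\delta/\sqrt L$.
\item \emph{Logistic setting.} Assumption~\ref{A2} holds and $\theta^*\sim\pi$. We put $D=d$, $\beta=\delta/L$ and
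\[
a=\E A''(\gamma G),\qquad u=\theta^*/|\theta^*|,\qquad\kappa=1-\E[G^2A''(\gamma G)]/a.
\]
\end{itemize}
In both we take $\sigma=\sqrt{na}$ in~\eqref{Mdef} and assume
\begin{equation}\label{nbeta}
n\geq D/\beta^2.
\end{equation}
In the logistic setting, $A''$ is positive and decreasing in $|\eta|$, and $\gamma\leq K$. Hence $\kappa\geq0$, and both $a$ and $1-\kappa$ are bounded below in terms of $K$.

Fix a large exponent $Q$. An event holds \emph{with high probability} (w.h.p.) if it fails with probability $O(d^{-Q})$. Each estimate below is available for every $Q$ at the price of larger constants, so we take union bounds over polynomially many events freely. Constants, including those in $\lesssim$ and $O(\cdot)$, may depend on $Q$, $K$ and constants fixed earlier. They never depend on $\delta,n,d$, or on the prior other than through $K$. We choose $\delta$ last and then take $d$ large. Thus any term $L^Cd^{-c}$ is smaller than $\beta$.

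We use the following standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} A $k\times l$ standard Gaussian matrix has norm at most $\sqrt k+\sqrt l+t$, except with probability $2e^{-t^2/2}$~\cite[Corollary~5.35]{Ver}.
\item\label{F2} For $n\geq d$ i.i.d.\ vectors in $\R^d$ with sub-Gaussian norm $O(1)$, the empirical second moment matrix is within $O(\sqrt{d/n})$ of its mean in operator norm, except with probability $2e^{-d}$~\cite[Remark~5.40]{Ver}.
\item\label{F3} For $n$ i.i.d.\ $N(0,\Omega)$ vectors and $t\geq1$, the same deviation is $O(\sqrt{\|\Omega\|D_t/n}+D_t/n)$ with $D_t=\operatorname{tr}\Omega+t\|\Omega\|$, except with probability $e^{-t}$~\cite{KL}.
\item\label{F4} A sum of $k\geq d$ independent variables with bounded moments of every order is w.h.p.\ within $k^{2/3}$ of its mean, by the inequalities of Rosenthal and Markov.
\end{enumerate}

\subsection{Local coordinates}

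Put $x=\sigma(\theta-\theta^*)$. The posterior becomes proportional to $e^{-H(x)}\bigotimes_j\tilde\pi_j(dx_j)$, where
\[
H(x)=\sum_{i=1}^n\big[A(\eta_i+\xi_i)-A(\eta_i)-Y_i\xi_i\big],\qquad\xi=Xx/\sigma.
\]
The function $H$ is convex, and $\nabla H(0)=-X^\top\varepsilon/\sigma$ with $\varepsilon_i=Y_i-A'(\eta_i)$. We keep the name $P$ for the Gibbs kernel in these coordinates.

Given $\theta^*$, the matrix $X(I_d-uu^\top)$ is independent of $(Xu,\varepsilon)$. With an extra independent standard normal $G_0$, the vector
\[
Z=(I_d-uu^\top)X^\top\varepsilon/|\varepsilon|+G_0u
\]
is therefore $N(0,I_d)$ and independent of $\theta^*$. In the logistic setting, Assumption~\ref{A2} and Bernstein's inequality give w.h.p.
\begin{equation}\label{udel}
\big||\theta^*|-\gamma\big|\lesssim\sqrt{L/d},\qquad|u|_\infty\lesssim\sqrt{L/d}.
\end{equation}
In both settings $\E[\varepsilon_i|X_i,\theta^*]=0$ and $\E[\varepsilon_i^2|X_i,\theta^*]=A''(\eta_i)$. So w.h.p.\ $|\varepsilon|/\sigma=1+O(\sqrt{L/d})$ and $|\varepsilon\cdot Xu|\lesssim\sqrt{nL}$, and consequently
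\begin{equation}\label{score}
|\nabla H(0)+Z|\lesssim\sqrt L,\qquad|\nabla H(0)+Z|_\infty\lesssim L/\sqrt d.
\end{equation}

\subsection{One-dimensional laws}

The width of coordinate $j$ will be governed by $\omega_j=1+M_j+Z_j^2$. Let $\Omega=\operatorname{diag}(\omega_j)$. The next lemma is the source of uniformity in the prior.

\begin{lemma}\label{mass}
If $\theta_j^*\sim\pi_j$, then $\E e^{M_j}\leq3e^2$ for every $\pi_j$ and every deterministic $\sigma>0$.
\end{lemma}
\begin{proof}
Let $p_k=\PP(\sigma\theta_j^*\in[k,k+1))$ for $k\in\mathbb Z$. On that event, $e^{M_j}\leq e^2p_k^{-1}\sum_lp_le^{-|l-k|}$. Multiply by $p_k$ and sum over $k$.
\end{proof}

By Lemma~\ref{mass} and~\ref{F4}, in both settings we have w.h.p.
\begin{equation}\label{omega}
\max_j\omega_j\lesssim L,\qquad\sum_j\omega_j\lesssim D,\qquad d\leq D\lesssim dL.
\end{equation}

\begin{lemma}\label{tail}
Assume~\eqref{omega}. Let $\Phi\in C^2(\R)$ be convex, with $|\Phi'(0)|\leq|Z_j|+2$ and $\frac12\leq\Phi''\leq2$ on $[-\sqrt d,\sqrt d]$. Let $\mu\propto e^{-\Phi}\tilde\pi_j$, possibly conditioned on an interval containing $[-1,1]$. Then, for an absolute constant $C$,
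\begin{equation}\label{taileq}
\mu(|s|\geq t)\leq e^{C\omega_j-t^2/8}\qquad(0\leq t\leq\sqrt d).
\end{equation}
If $\Phi$ is quadratic, this holds for all $t\geq0$. If $\mu$ is conditioned on $[-w,w]$ with $1\leq w\leq\sqrt d$, then
\begin{equation}\label{taueq}
\int s^2\mu(ds)\leq C\omega_j,\qquad\tau_\mu(t)\leq C\sqrt{\omega_j}\,e^{-|t|/\sqrt{\omega_j}}.
\end{equation}
\end{lemma}
\begin{proof}
Take $\Phi(0)=0$. For $|s|\leq\sqrt d$, and for all $s$ in the quadratic case, $\Phi(s)\geq|s|+s^2/8-2(|Z_j|+3)^2$. Since $Z_j^2\lesssim L$ and $d$ is large, convexity extends this to $|s|>\sqrt d$ with $s^2$ replaced by $d$. On $[-1,1]$ we have $\Phi\leq|Z_j|+3$. Now~\eqref{taileq} follows from~\eqref{Mdef}. Integrating it bounds the second moment. The bound on $\tau_\mu$ follows from $\tau_\mu(t)^2\leq\Var(\mu)\,\mu(|s|\geq|t|)$.
\end{proof}

We take $w=C_w\sqrt L$ and $I=[-w,w]$, where $C_w$ is large enough that the right side of~\eqref{taileq} is at most $d^{-Q}$ at $t=w$. Let $\mu_j$ be the law proportional to $e^{-s^2/2+Z_js}\tilde\pi_j(ds)$ on $I$, with mean $m_j$ and variance $v_j$. A single $v_j$ can be of order $L$. The average that matters for the rank-one interaction is nevertheless at most $1+o(1)$.

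\begin{lemma}\label{spike}
In the logistic setting, w.h.p.,
\[
\sum_ju_j^2\omega_j^2\lesssim1,\qquad\Big|\sum_ju_jm_j\Big|\lesssim\beta\sqrt d,\qquad\sum_ju_j^2v_j\leq1+o(1).
\]
\end{lemma}
\begin{proof}
Let $\tilde m_j,\tilde v_j$ be the mean and variance without conditioning on $I$. By~\eqref{taileq}, they differ from $m_j,v_j$ by at most $1/d$ w.h.p. The quadratic case of~\eqref{taileq} does not use~\eqref{omega}, and it gives $\tilde m_j^2+\tilde v_j\lesssim\omega_j$. So the vectors $(\sqrt d\,\theta_j^*,\omega_j,\tilde m_j,\tilde v_j)$ are independent over $j$, with bounded moments of every order. By~\ref{F4} and~\eqref{udel}, the first claim follows, and for the other two it suffices to bound $\sum_j\E\theta_j^*\tilde m_j$ and $\sum_j\E(\theta_j^*)^2\tilde v_j$.

Put $\vartheta=\sigma\theta_j^*$ and $y=\vartheta+Z_j$. By Bayes' formula, $\tilde m_j=\E[\vartheta|y]-\vartheta$ and $\tilde v_j=\Var(\vartheta|y)\leq\E[Z_j^2|y]$. Thus $\E\vartheta\tilde m_j=-\E\tilde v_j\in[-1,0]$, and $|\sum_j\E\theta_j^*\tilde m_j|\leq d/\sigma\lesssim\beta\sqrt d$. Also,
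\[
\|\vartheta\tilde v_j^{1/2}\|_{L^2}\leq\|y\tilde v_j^{1/2}\|_{L^2}+\|Z_j\tilde v_j^{1/2}\|_{L^2}\leq\|yZ_j\|_{L^2}+\sqrt3\leq\|\vartheta\|_{L^2}+2\sqrt3.
\]
Hence $(\sum_j\E(\theta_j^*)^2\tilde v_j)^{1/2}\leq\gamma+4\sqrt d/\sigma=\gamma+o(1)$.
\end{proof}

\subsection{Interactions}

Let $F=I_d-\kappa uu^\top$, and define $J,\Delta,\bar J$ at $x$ as in Section~\ref{grad}.

\begin{lemma}\label{design}
Fix $R\geq1$. With high probability $\|X\|\leq3\sqrt n$, so that $\sup_x\|\nabla^2H(x)\|\lesssim1$, and for all $|x|\leq3R\sqrt D$,
\begin{equation}\label{D1}
\|\nabla^2H(x)-F\|\lesssim\beta.
\end{equation}
On the same event, for all such $x$ that lie in $I^d$,
\begin{align}
\|\Omega^{1/2}(\nabla^2H(x)-F)\Omega^{1/2}\|+\|\Omega^{1/2}\Delta\Omega^{1/2}\|+w^2\max_{j,k}\bar J_{jk}&\lesssim\delta,\label{D2}\\
w^2\|\Omega^{1/2}(\bar J\circ\bar J)\Omega^{1/2}\|\leq w^2\max_j\sum_k\bar J_{jk}^2\omega_k&\lesssim\delta^2.\label{D3}
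\end{align}
\end{lemma}
\begin{proof}
The bound on $\|X\|$ is~\ref{F1}. The first inequality in~\eqref{D3} holds because the symmetric matrix there is similar to $(\bar J\circ\bar J)\Omega$, whose spectral radius is at most its largest row sum.

\emph{Linear setting.} Here $\nabla^2H=X^\top X/n$ and $\Delta=0$, and~\eqref{D1} is~\ref{F2}. Separating the direction $\varepsilon/|\varepsilon|$ gives $X^\top X=X_\perp^\top X_\perp+ZZ^\top$, where $X_\perp$ is an $(n-1)\times d$ standard Gaussian matrix independent of $Z$. Condition on $Z$, which fixes $\Omega$. By~\ref{F3} and~\eqref{omega}, the first term of~\eqref{D2} is
\[
\lesssim\sqrt{LD/n}+(D+|\Omega^{1/2}Z|^2)/n\lesssim\sqrt{LD/n}+LD/n\lesssim\delta.
\]
Given column $j$ of $X_\perp$, the entries $(X_\perp^\top X_\perp)_{jk}/n$ with $k\neq j$ are independent centred Gaussians, w.h.p.\ of variance $O(1/n)$. Also $|Z_jZ_k|/n\lesssim L/n$. So w.h.p.\ $\max|J_{jk}|\lesssim\sqrt{L/n}$, and by Bernstein's inequality $\sum_kJ_{jk}^2\omega_k\lesssim(D+L^2)/n\lesssim\delta^2/L$.

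\emph{Logistic setting.} Apply~\ref{F2} to the vectors $A''(\eta_i)^{1/2}X_i$, given $\theta^*$. By~\eqref{udel}, the conditional mean of $\nabla^2H(0)$ is within $O(\sqrt{L/d})$ of $F$. This proves~\eqref{D1} at $x=0$.

By~\ref{F1} and a union bound over sets of rows, w.h.p.\ the $k$ largest of the numbers $(X_i\cdot v)^2$ sum to $O(d+k\ln(en/k))$, for all $k$ and all unit vectors $v$. So the $d$ largest sum to $O(\sqrt{nd})$. For $k>d$ the $k$th largest is $O(\ln(en/k))$, so the squares of the remaining ones sum to $O(n)$. Since $|\xi|^2\lesssim d$, the Cauchy--Schwarz inequality gives
\[
|v^\top(\nabla^2H(x)-\nabla^2H(0))v|\lesssim\frac1n\sum_i\min(1,|\xi_i|)(X_i\cdot v)^2\lesssim\sqrt{d/n}.
\]
This proves~\eqref{D1}. As $\|\Omega\|\beta\lesssim\delta$, it also bounds the first term of~\eqref{D2}.

By~\ref{F4}, w.h.p.\ $\max_j\sum_iX_{ij}^4\lesssim n$. All fourth partial derivatives of $H$ are then $O(1/n)$ everywhere, by H\"older's inequality. The third derivatives
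\[
\Theta_{jk}=\partial_j^2\partial_kH(x)=\sigma^{-3}\sum_iA'''(\eta_i+\xi_i)X_{ij}^2X_{ik}
\]
satisfy $\sum_k\Theta_{jk}^2\lesssim\sigma^{-6}\|X\|^2\sum_iX_{ij}^4\lesssim1/n$. Taylor's theorem gives
\[
\Delta_{jk}\lesssim w(|\Theta_{jk}|+|\Theta_{kj}|)+w^2/n\lesssim w/\sqrt n.
\]
By the first of these bounds and~\eqref{omega}, the Frobenius norm of $\Omega^{1/2}\Delta\Omega^{1/2}$ is $\lesssim w\sqrt{Ld/n}+w^2d/n\lesssim\delta$. By the second, $w^2\sum_k\Delta_{jk}^2\omega_k\lesssim L^2d/n\leq\delta^2$. Finally, \eqref{D1} and~\eqref{udel} give $\sum_kJ_{jk}^2\lesssim\beta^2+u_j^2\lesssim\beta^2$. Hence $w^2|J_{jk}|\lesssim\delta$ and $w^2\sum_kJ_{jk}^2\omega_k\lesssim\delta^2$.
\end{proof}

\section{Gibbs dynamics}\label{dyn}

To apply Lemma~\ref{tail} along the trajectory, we must show that the other coordinates never push any single coordinate far. A Euclidean bound on $x$ does not give this, so we leave out one direction of the design at a time. Define
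\[
\hat e_j=\frac{e_j-u_ju}{\sqrt{1-u_j^2}},\qquad W_j=X\hat e_j,
\]
and let $\cF_j$ be generated by $\theta^*$, $\varepsilon$ and $X(I_d-\hat e_j\hat e_j^\top)$. Since $\hat e_j\perp u$, the vector $W_j$ is $N(0,I_n)$ and independent of $\cF_j$. The restriction of $H$ to $\hat e_j^\perp$ is $\cF_j$-measurable. For $x\in\R^d$, put
\[
s_j(x)=\frac{u_j\sum_{k\neq j}u_kx_k}{1-u_j^2},\quad x^{[j]}=x^{j\to s_j(x)},\quad h_j(x)=\hat e_j\cdot\big(\nabla H(x^{[j]})-\nabla H(0)\big).
\]
The map $x\mapsto x^{[j]}$ is the projection onto $\hat e_j^\perp$ along $e_j$, and $h_j$ depends only on $x_{-j}$. With $\xi=Xx^{[j]}/\sigma$, we have $h_j(x)=\sigma^{-1}\sum_i(W_j)_i(A'(\eta_i+\xi_i)-A'(\eta_i))$. Therefore, for fixed $x$ and given $\cF_j$,
\begin{equation}\label{cav}
h_j(x)\text{ is centred Gaussian with standard deviation}\lesssim|Xx^{[j]}|/n.
\end{equation}
Below, conditioning on the data includes conditioning on $\theta^*$ and $G_0$.

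\subsection{Admissible starts}

Call a random point $x_0$ \emph{admissible} if there is an event $\mathcal A$ of high probability with the following two properties.
\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} On $\mathcal A$, we have $|x_0|\lesssim\sqrt D$, $|x_0|_\infty\lesssim\sqrt L$ and $\max_m|u\cdot x_0^{(m)}|\lesssim\beta\sqrt d$.
\item\label{S2} For each $j$ there is an $\cF_j$-measurable probability measure $\varrho_j$ on $\R^{d-1}$ such that $\PP(\{(x_0)_{-j}\in\cdot\}\cap\mathcal A\mid\text{data})\leq d^C\varrho_j$.
\end{enumerate}
If $x_0$ is admissible, so is each $x_0^{(m)}$ for $0\leq m\leq d$, with the same constants.

\begin{lemma}\label{adm}
For small $\delta$, the feasible start is admissible in both settings, and a draw from the posterior is admissible in the linear setting.
\end{lemma}
\begin{proof}
\emph{Feasible start.} Here $x_0=\hat x+\sqrt a\,\zeta$, where $\hat x$ minimizes $H$. Let $\hat x^j$ minimize $H$ on $\hat e_j^\perp$, with $\hat x^j=0$ if there is no unique minimizer. This point is $\cF_j$-measurable. By~\eqref{D1}, $\nabla^2H\succeq\frac12(1-\kappa)I_d$ on a ball whose radius is any fixed multiple of $\sqrt d$. Since $H$ is convex and $|\nabla H(0)|\lesssim\sqrt d$, both minimizers exist, are unique and have norm $O(\sqrt d)$.

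The gradient $\nabla H(\hat x^j)$ is parallel to $\hat e_j$. By~\eqref{score} and~\eqref{cav}, w.h.p.\ its norm is $|\hat e_j\cdot\nabla H(0)+h_j(\hat x^j)|\lesssim\sqrt L$. Strong convexity gives $|\hat x-\hat x^j|\lesssim\sqrt L$. So w.h.p.\ the density of $N(\hat x,aI_d)$ with respect to $N(\hat x^j,aI_d)$, evaluated at $x_0$, is at most $d^C$. This proves~\ref{S2}, with $\varrho_j$ the marginal of the latter law.

It also gives $|\hat x_j|\leq|\hat e_j\cdot\hat x|+|u_j||\hat x|\lesssim\sqrt L$. Finally, \eqref{score} and~\eqref{D1} give $|\hat x-F^{-1}Z|\lesssim\beta\sqrt d$, and w.h.p.\ $|u^{(m)}\cdot(F^{-1}Z+\sqrt a\,\zeta)|\lesssim\sqrt L$ for all $m$. This proves~\ref{S1}.

\emph{Posterior draw.} Now $H$ is quadratic, with $\frac12I_d\preceq\nabla^2H\preceq2I_d$. Thus $H(x)\geq\sum_k|x_k|+|x|^2/8-Cd$ everywhere, and $H\leq Cd$ on $[-1,1]^d$. By~\eqref{Mdef}, the posterior mass of $\{|x|\geq C'\sqrt D\}$ is at most $e^{-D}$ for a large constant $C'$. The same holds for the $\cF_j$-measurable law $\varrho_j\propto e^{-H(x^{j\to0})}\bigotimes_{k\neq j}\tilde\pi_k$. So both laws give mass at least $1-e^{-D}$ to the $\cF_j$-measurable set $B_j=\{x_{-j}:|Xx^{j\to0}|\leq3C'\sqrt{nD}\}$.

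By~\eqref{cav} and~\eqref{nbeta}, $\E\int_{B_j}e^{cLh_j^2/\delta^2}d\varrho_j\leq2$ for some $c>0$. Markov's inequality then gives, w.h.p.,
\begin{equation}\label{hbig}
\int_{B_j\cap\{|h_j|>1\}}e^{3h_j^2}\,d\varrho_j\leq2d^{\,Q-c/(2\delta^2)}.
\end{equation}
In particular $\varrho_j(|h_j|\leq1)\geq\frac12$ for small $\delta$. With respect to $\varrho_j$, the posterior marginal of $x_{-j}$ has density proportional to
\[
z(x_{-j})=\frac{\int e^{H(x^{j\to0})-H(x^{j\to s})}\tilde\pi_j(ds)}{\tilde\pi_j([-1,1])}.
\]
Writing $y=\partial_jH(0)+h_j(x)$, we have $e^{-1-|y|}\leq z\leq e^{M_j+(|y|+1)^2}$. Hence $\int z\,d\varrho_j\geq1/d$, and the density is at most $d^Ce^{3h_j^2}$. By~\eqref{hbig}, a posterior draw satisfies $\max_j|h_j|\leq1$ w.h.p.\ if $\delta$ is small. On this event the density is at most $e^3d^C$, which proves~\ref{S2}. On the same event Lemma~\ref{tail} applies to the law of $x_j$ given $x_{-j}$, so w.h.p.\ $|x_j|\lesssim\sqrt L$ for all $j$.
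\end{proof}

\subsection{The good set}

Fix an admissible $x_0$, and enlarge $C_w$ so that $x_0\in I^d$ on $\mathcal A$. For constants $R,R',\Lambda$ to be chosen, let $\cG$ be the set of $x\in I^d$ such that
\begin{equation}\label{good}
|x|\leq R\sqrt D,\qquad|u\cdot x|\leq R'\beta\sqrt d,\qquad\max_j|h_j(x)|\leq\Lambda\beta\sqrt L.
\end{equation}
Let $\mathcal E$ be the high-probability event on which the estimates of Section~\ref{glm} hold. Let $P_I$ and $\nu_j(\cdot|x)$ be as in Section~\ref{grad}. For a small constant $\lambda$, we use the weights
\[
g_j(s)=\tau_{\mu_j}(s)+\lambda\Big(\sqrt{\omega_j}\,e^{-|s|/\sqrt{\omega_j}}+\frac{\omega_j}w\Big).
\]
Their masses satisfy $2\lambda\leq b_j\leq v_j+4\lambda\omega_j\lesssim\omega_j$, so we may take $\lambda_0\asymp\lambda$.

\begin{lemma}\label{ongood}
Fix $R,R',\Lambda$. If $\lambda$ and then $\delta$ are small enough, the following hold on $\mathcal E$ for all $x\in\cG$ and all $j$.
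\begin{enumerate}[label=(\roman*)]
\item The function $\psi_j(s)=\partial_jH(x^{j\to s})-s+Z_j$ satisfies $\sup_I|\psi_j|\lesssim\beta\sqrt L$, and $s\mapsto H(x^{j\to s})$ satisfies the hypotheses of Lemma~\ref{tail}.
\item Condition~\ref{cond} holds at $x$ with margin $c=(1-\kappa)/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By~\eqref{udel} and~\eqref{good}, $|s_j(x)|\lesssim\beta\sqrt L$. Since $e_j=(1-u_j^2)^{1/2}\hat e_j+u_ju$, \eqref{D1} gives
\[
|\partial_jH(x^{[j]})-\partial_jH(0)|\leq|h_j(x)|+|u_j|\big(|u\cdot x^{[j]}|+O(\beta\sqrt D)\big)\lesssim\beta\sqrt L.
\]
Also $\partial_j^2H(x^{j\to s})=1+O(\beta)$ for $|s|\leq\sqrt d$. Combining these with~\eqref{score} and $\beta\sqrt L\leq\delta$ proves (i).

(ii) By (i) and~\eqref{taueq}, $\Var(\nu_k)\lesssim\omega_k$ and $\alpha_k\lesssim\omega_k/\lambda$. Hence $\|S\|_x\lesssim\lambda^{-1/2}\|\Omega^{1/2}S\Omega^{1/2}\|$ for every matrix $S$. The matrix $J+\kappa uu^\top$ is the off-diagonal part of $\nabla^2H(x)-F$ plus $\kappa\operatorname{diag}(u_j^2)$, and deleting a diagonal at most doubles an operator norm. By~\eqref{D2} and~\eqref{D3}, the first requirement of Condition~\ref{cond} holds, and the left side of the second is at most
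\[
\kappa\Big(\sum_ju_j^2b_j\Big)^{1/2}\Big(\sum_ku_k^2\alpha_k\Big)^{1/2}+C\delta/\sqrt\lambda.
\]
The first term vanishes in the linear setting. In the logistic setting $w\sup_I|\psi_k|\lesssim\delta$, so $|\ln(d\nu_k/d\mu_k)|\lesssim\delta$. Lemma~\ref{hoef} and $g_k\geq\tau_{\mu_k}$ then give $\alpha_k\leq e^{C\delta}v_k$. By Lemma~\ref{spike}, the first term is at most $\kappa e^{C\delta}(1+C\lambda+o(1))$. For small $\lambda$ and $\delta$, the total is at most $(1+\kappa)/2$.
\end{proof}

\subsection{Staying in the good set}

\begin{prop}\label{stay}
There are constants $R,R',\Lambda$ with the following property. Fix $C_1$ and let $N=\lceil C_1dL\rceil$. If $\delta$ is small enough, then for each $m\in\{0,\dots,d\}$ the $P_I$-chain started at $x_0^{(m)}$ stays in $\cG$ up to time $2N$ w.h.p.
\end{prop}
\begin{proof}
We work on $\mathcal E\cap\mathcal A$. Write $(x_t)$ for the chain and $T$ for its exit time from $\cG$. We show that each constraint in~\eqref{good} is unlikely to fail at a time $T\leq2N$.

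For the first two we use the following observation. Suppose an adapted process starts at or below $B$, has increments bounded by $b<B$, and has non-positive drift whenever it exceeds $B$ before time $T$. To exceed $2B$ by time $T\wedge2N$, its martingale part must gain at least $B-b$ over some time interval. By Azuma's inequality, this has probability at most
\begin{equation}\label{azuma}
4N^2\exp\big(-(B-b)^2/(16Nb^2)\big).
\end{equation}

\emph{The norm.} For $x\in\cG$, Lemma~\ref{ongood}(i) and~\eqref{taueq} bound the drift of $|x|^2$ by $(CD-|x|^2)/d$, where $C$ does not depend on $R,R',\Lambda$. Choose $R$ so that $B=R^2D/2$ exceeds both $CD$ and the bound on $|x_0|^2$ in~\ref{S1}. With $b=w^2$, \eqref{azuma} is smaller than any power of $d$.

\emph{The direction $u$.} This concerns only the logistic setting. Let $x\in\cG$. By~\eqref{score} and~\eqref{D1}, $\nabla H(x)=-Z+Fx+r$ with $|r|\lesssim\beta\sqrt d$, and
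\[
\psi_j(s)=-\kappa(u\cdot x)u_j+r_j+O(\beta|s-x_j|).
\]
These constants depend on $R$ but not on $R'$ or $\Lambda$. Join $\mu_j$ to $\nu_j(\cdot|x)$ by the laws $\mu_j^q\propto\exp(-q\int_0^s\psi_j)\,\mu_j(ds)$, $q\in[0,1]$. By Lemma~\ref{hoef}, the $q$-derivative of the mean is $-\int\psi_j\tau_{\mu_j^q}$, and $\tau_{\mu_j^q}$ is within a factor $e^{C\delta}\leq2$ of $\tau_{\mu_j}$. Using~\eqref{taueq}, the mean of $\nu_j(\cdot|x)$ equals
\[
m_j+\kappa(u\cdot x)u_jv_je^{O(\delta)}+O\big(\omega_j(|r_j|+\beta|x_j|+\beta\sqrt{\omega_j})\big).
\]
Multiply by $u_j$ and sum over $j$. By Lemma~\ref{spike} and the Cauchy--Schwarz inequality, the drift of $u\cdot x$ is
\[
\frac1d\big(-(1-\kappa_x)\,u\cdot x+O(\beta\sqrt d)\big),\qquad0\leq\kappa_x\leq\frac{1+\kappa}2,
\]
where the implicit constant does not depend on $R'$ or $\Lambda$. For large $R'$, the observation applies to $\pm u\cdot x_t$ with $B=R'\beta\sqrt d/2$ and $b\lesssim L/\sqrt d$. Again~\eqref{azuma} is smaller than any power of $d$.

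\emph{The fields $h_j$.} Fix $j$. Define a comparison chain, with law $\PP'$, as follows. It updates coordinate $j$ from $\nu_j(\cdot|x)$. It updates each $k\neq j$ from the law $\nu_k'(\cdot|x)$ on $I$ obtained by replacing $H$ with $H_j(x):=H(x^{[j]})$. The function $H_j$ is $\cF_j$-measurable and does not depend on $x_j$. So under $\PP'$, the coordinates other than $j$ form a Markov chain whose kernel does not involve $W_j$.

We compare the two chains at $x\in\cG$. For $k\neq j$ and $y=x^{k\to r}$ with $r\in I$,
\[
\partial_kH_j(y)=\partial_kH(y^{[j]})+\frac{u_ju_k}{1-u_j^2}\,\partial_jH(y^{[j]}).
\]
Here $s_j(y)\in I$, and $|\partial_jH(y^{[j]})|\lesssim w$ by Lemma~\ref{ongood}(i) and the bound on the Hessian. So $\ln(d\nu_k/d\nu_k')$ is Lipschitz with constant $O(w\bar J_{jk}+wL/d)$, and it is $O(1)$ by~\eqref{D2}. By~\eqref{taueq} and~\eqref{D3},
\[
\sum_{k\neq j}\chi^2(\nu_k\,\|\,\nu_k')\lesssim w^2\sum_k(\bar J_{jk}+L/d)^2\omega_k\lesssim\delta^2.
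\]
Consider the likelihood ratio of the two paths, including the chosen indices, stopped at $T\wedge2N$. Its second moment under $\PP_x'$ is at most $(1+C\delta^2/d)^{2N}$, which is at most $d$ for small $\delta$.

Let $E_j=\{T\leq2N,\ |h_j(x_T)|>\Lambda\beta\sqrt L\}$. On this event $|x_T^{[j]}|\leq2R\sqrt D$, so $|Xx_T^{[j]}|/n\leq6R\beta$. Hence $E_j$ is contained in
\[
E_j'=\Big\{|h_j(x_t)|>\frac{\Lambda\sqrt L}{6R}\,\frac{|Xx_t^{[j]}|}n\ \text{ for some }t\leq2N\Big\},
\]
which does not involve coordinate $j$. By the Cauchy--Schwarz inequality, $\PP_x(E_j)\leq(d\,\PP_x'(E_j'))^{1/2}$. Averaging over the start and the data, and using~\ref{S2},
\[
\PP(E_j\cap\mathcal E\cap\mathcal A)^2\leq d^{C+1}\,\E\int\PP_x'(E_j')\,\varrho_j(dx_{-j}).
\]
On the right, the path of the coordinates other than $j$ is independent of $W_j$ given $\cF_j$. By~\eqref{cav}, the expectation is at most $2(2N+1)d^{-c'\Lambda^2/R^2}$ for some $c'>0$. Since $N\leq d^2$, a choice of $\Lambda$ depending only on $Q$, $K$, $R$ and the constant in~\ref{S2} makes the sum over $j$ of these probabilities $O(d^{-Q})$.
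\end{proof}

\begin{theorem}\label{forget}
Fix $p>0$, take $Q=2p+8$, and let $x_0$ be admissible. There are constants $C_1,\delta>0$ such that, under~\eqref{nbeta}, for $N=\lceil C_1dL\rceil$ and large $d$,
\[
\E\,\TV\big(P^{2N}(x_0,\cdot),P^{2N}(0,\cdot)\big)\leq d^{-p}.
\]
\end{theorem}
\begin{proof}
Take $R,R',\Lambda$ from Proposition~\ref{stay}, $\lambda$ and $c$ from Lemma~\ref{ongood}, $C_1=8Q/c$, and finally $\delta$ small. On $\mathcal E\cap\mathcal A$, Proposition~\ref{tv} applies with $B\lesssim1$, and the factor in front of the sum over $m$ is at most $d^2$. By Proposition~\ref{stay} and Jensen's inequality, the expected distance between the two $P_I$-chains on this event is $O(d^{3-Q/2})$.

At a point of $\cG$, an update of $P$ leaves $I$ with probability at most $d^{-Q}$, by Lemma~\ref{ongood}(i) and the choice of $w$. Conditioned on not leaving, it is the corresponding update of $P_I$. So from each of the starts $x_0$ and $0$, the chains $P$ and $P_I$ can be coupled to agree for $2N$ steps, except with probability $O(Nd^{-Q})$. The total is $O(d^{-p-1})$.
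\end{proof}

\section{The lower bound}\label{low}

A Gibbs update of $\theta_j$ treats the other coefficients as known. The posterior does not, and so it has less information about $\theta_j$, by a fraction of about $d/n$ when $\rho=0$. If $\theta_j$ has two possible values that are about $\sqrt{\ln d}$ standard errors apart, this loss changes the probability of confusing them by a factor $d^{cd/n}$.

\begin{proof}[Proof of Theorem~\ref{tlow}]
For a uniform sign $B$ independent of $G$, let
\[
\mathsf e(t)=\E\Var(B\mid\sqrt tB+G)=\E\operatorname{sech}^2(t+\sqrt tG)=e^{-t/2}\,\E\operatorname{sech}(\sqrt tG),
\]
where the last equality is a Gaussian change of measure. This function is continuous and decreasing, and $e^{-t/2-\sqrt t}\leq\mathsf e(t)\leq e^{-t/2}$. The quantity $\E\operatorname{sech}(\sqrt tG)$ decreases in $t$, while a change of variables shows that $\sqrt t\,\E\operatorname{sech}(\sqrt tG)$ increases. Therefore
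\begin{equation}\label{mmse}
\mathsf e(t')\leq\max(1,\sqrt{t/t'})\,e^{(t-t')/2}\,\mathsf e(t)\qquad(t,t'>0).
\end{equation}

\emph{The prior.} Put $\alpha=1-(1-\rho^2)(1-d/n)\geq\frac12(\rho^2+d/n)$ and $s=1-\alpha/2+C_2d^{-1/4}$, for a large absolute constant $C_2$. Then $s\in[\frac12,2]$ for large $d$. Choose $t$ with $\mathsf e(st)=1/m$, so that $t\asymp L$. Let $\pi_j$ be uniform on $\{\pm\sqrt{t/n}\}$ for $j\leq m$, and let $\pi_j=N(0,v)$ for $j>m$, where $v$ is chosen below.

\emph{The design.} Write $X=(X',X'')$, where $X'$ holds the first $m$ columns. After the Gaussian coordinates are integrated out, the information matrix for the first $m$ coordinates is
\[
\mathcal I=X'^\top(I_n+vX''X''^\top)^{-1}X'.
\]
As $v\to\infty$, the inverse converges to the projection onto the orthogonal complement of the range of $X''$. The limit of $\mathcal I$ thus has the law of $(1-\rho^2)W^\top W$, where $W$ is an $(n-d+m)\times m$ standard Gaussian matrix. By~\ref{F1} and $m/n\leq d^{-1/2}$, for large $v$ and $d$ the following event has probability at least $0.8$:
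\[
\mathcal I\preceq nsI_m,\qquad\min_{j\leq m}|Xe_j|^2\geq n(1-d^{-1/4}).
\]
Fix such an $X$, and work in $L^2$ of the joint law of $(\theta^*,Y)$.

\emph{A slow function.} Let $f(\theta)=\prod_{j\leq m}\operatorname{sign}(\theta_j)$, $\bar f=f-\Pi f$ and $V=\E\bar f^2$. Adding independent Gaussian observations with information matrix $nsI_m-\mathcal I$ can only reduce the expected posterior variance. It also makes the $m$ signs independent under the posterior, each observed at signal-to-noise ratio $st$. Hence
\[
V\geq1-(1-\mathsf e(st))^m\geq1-1/e.
\]
Given $\theta^*_{-j}$, sign $j$ is observed at signal-to-noise ratio $t|Xe_j|^2/n$. By~\eqref{mmse},
\[
\mathcal D:=\langle\bar f,\bar f-P\bar f\rangle=\frac1d\sum_{j\leq m}\mathsf e\big(t|Xe_j|^2/n\big)\leq\frac md\,\mathsf e\big((1-d^{-1/4})t\big)\leq\frac Cd\,e^{-\alpha t/4}.
\]
The operator $P$ is an average of orthogonal projections, so its spectrum lies in $[0,1]$. Jensen's inequality for the spectral measure of $\bar f$ gives
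\[
\langle\bar f,P^N\bar f\rangle\geq V(1-\mathcal D/V)^N\geq V\exp\big(-CNd^{-1-c\alpha}\big).
\]
The left side equals $\E[f(\theta^*)(P^Nf(\theta^*)-\Pi f)]$, which is at most $2\,\E\,\TV(P^N(\theta^*,\cdot),\Pi)$. Averaging over $X$ and using $0.8\,(1-1/e)/2>1/4$ completes the proof.
\end{proof}

\appendix
\section{Proofs for Section~\ref{over}}\label{app}

It suffices to prove~\eqref{main} for large $d$, since smaller $d$ are covered by enlarging $C$. By monotonicity, it also suffices to prove it for the number of iterations in Theorem~\ref{forget}. Recall that $x=0$ corresponds to $\theta^*$.

\begin{proof}[Proof of Theorem~\ref{tfix}]
We are in the linear setting, and~\eqref{nbeta} holds if $C\geq\delta^{-2}$. Let $\theta'$ be a posterior draw. By invariance of $\Pi$ and convexity of total variation,
\[
\err_{2N}(\theta^*)\leq\E\,\TV\big(P^{2N}(\theta^*,\cdot),P^{2N}(\theta',\cdot)\big).
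\]
This is at most $d^{-p}$ by Lemma~\ref{adm} and Theorem~\ref{forget}. Applying the same two results to the feasible start, and using the triangle inequality, gives $\err_{2N}(\theta_0)\leq2d^{-p}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tlin}]
The $M_j$ are independent. By Lemma~\ref{mass} and~\ref{F4}, except with probability $O(d^{-p})$ we have $\max_jM_j\leq(p+1)L$ and $\sum_j(1+M_j)\lesssim d$. Apply Theorem~\ref{tfix} conditionally on $\theta^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tlog}]
We are in the logistic setting, and~\eqref{nbeta} holds if $C\geq\delta^{-2}$. Given $(X,Y)$, the parameter $\theta^*$ has law $\Pi$ and is independent of $\theta_0$. By invariance and convexity,
\[
\err_{2N}(\theta_0)\leq\E\,\TV\big(P^{2N}(\theta_0,\cdot),P^{2N}(\theta^*,\cdot)\big).
\]
This is at most $d^{-p}$ by Lemma~\ref{adm} and Theorem~\ref{forget}. The triangle inequality gives $\err_{2N}(\theta^*)\leq2d^{-p}$.
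\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The upper bound is Theorem~\ref{tlin} with $p=2$. For the prior of Theorem~\ref{tlow} with $\rho=0$, the inequality $\err_N(\theta^*)\leq1/d$ forces $CN\geq d^{1+cd/n}\ln(d/4)$.
\end{proof}

\end{document}
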